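# Multi-Fidelity Planning in Stochastic Trees: Instance-Optimal Certificates up to a Subexponential Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting a look-ahead tree at a smaller depth gives a cheaper and more biased evaluation. Poiani, Metelli and Restelli used this to choose one depth for each first action. We let the depth depend on the whole history, and ask how many simulator calls a given stochastic instance requires. Our model has $K$ actions, horizon $H$, states indexed by histories, any number of successors, and a consistent upper bound on the value of each state.

We define a packing number that lower-bounds the cost of every correct algorithm, instance by instance. In deterministic problems it counts nodes that A\* must expand. We then attain this bound, for fixed $K$ and fixed accuracy, up to a factor $e^{o(H)}$. On every instance, our algorithm matches, to within that accuracy, any upper bound on the value that another algorithm can certify. If mean rewards are bounded away from their maximum, it also returns an $\epsilon$-accurate value and an $\epsilon$-optimal action. Its cost is then at most $e^{o(H)}$ times that of the best value estimator for the instance at a constant-factor finer accuracy.

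## 1 Introduction

In multi-fidelity best-arm identification [1], a learner chooses among simulators of different cost and bias. The IISE algorithm of [1] tries to discard each arm at the cheapest fidelity that suffices. Its main application is stochastic planning. There an arm is a first action, fidelity $m$ is a search of depth $m$, and a sample costs as much as a full tree of that depth.

This application leaves two questions open. First, IISE saves work only at the root, although every subtree offers the same trade-off between cost and bias. Second, its guarantee takes the depth-$m$ simulators as given. With random transitions, a search that draws one successor per action maximizes with hindsight. Two actions that each lead to a fair $0/1$ outcome then receive the value $3/4$ instead of $1/2$. Drawing more successors reduces this bias, but multiplies the cost at every level.

For deterministic problems, A\* expands the nodes whose optimistic value is too large to dismiss, and every correct algorithm must expand them too [4]. For stochastic problems, known instance-dependent bounds involve the number of successors, or a difficulty exponent that may be infinite [8–10]. To our knowledge, none is matched by a lower bound on each instance.

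**Contributions.** We introduce a packing number of closed-loop plans and prove that it lower-bounds the cost on each instance (Section 3). We propose Iterative Closed-Loop Deepening (ICLD), whose cost exceeds this number by a factor $e^{o(H)}$ for fixed $K$ and accuracy, however many successors there are (Section 4). For certifying upper bounds on the value, this holds on all instances, with a small additive loss in the bound. For estimating the value, it holds under an interiority assumption and with a constant-factor change of accuracy. The assumption cannot be dropped. The analysis rests on an estimator whose overhead per level is arbitrarily close to one, even when calls at different nodes have different prices (Section 5).

## 2 Setting

An instance $\mathcal I$ is a tree of states with root $s_0$, $K\ge2$ actions and horizon $H\ge1$. A state $s$ records its history. It has depth $d(s)$ and height $h(s)=H-d(s)$, and is *terminal* if $h(s)=0$. A *call* $(s,a)$, made at the root or at a previously returned state, returns an independent successor $s'\sim P(\cdot\mid s,a)$. The kernel $P$ is arbitrary, and no relation between distinct histories is promised. The cost of an algorithm is its number of calls.

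Each state displays a number $U(s)\in[0,1]$, which is the payoff when $s$ is terminal. It is *consistent*:

$$U(s)\ge \mathbb E[U(s')\mid s,a]\quad\text{for all } a .$$

Let $V$ and $Q$ be the optimal value functions, $\pi^*$ a deterministic optimal policy, and $V^*=V(s_0)$. The learner knows bias bounds $\xi_0,\dots,\xi_H$, with $\xi_H=0$, such that

$$0\le U(s)-V(s)\le \xi_{d(s)} .$$

Depth truncation is the main example. Let the reward at step $d$ lie in $[0,b_d]$, where $\sum_d b_d=1$. Geometric $b_d$ give the discounted problem of [1]. Take $\xi_d=\sum_{j>d}b_j$, and let $U(s)$ be the collected reward plus $\xi_{d(s)}$. Theorems 1–3 also hold when all instances are restricted to this form.

An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it estimates $V^*$ within $\epsilon$ with probability at least $1-\delta$. Let $\mathrm{OPT}(\mathcal I,\epsilon)$ be the infimum of the expected cost on $\mathcal I$ over all $(\epsilon,1/4)$-correct algorithms. These algorithms may be tailored to $\mathcal I$.

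Our algorithms attach random *labels* to states as they create them. Labels use fresh randomness, possibly including auxiliary calls, so they give no information about later transitions. A value at a labelled root is always averaged over the root's labels.

An *allocation* $\rho$ gives each nonterminal state a positive probability vector $\rho(\cdot\mid s)$. We write $\rho(s\to s')$ for the product of these probabilities along the actions leading from $s$ to $s'$, and $\rho(s)=\rho(s_0\to s)$.

## 3 Cost Complexity Lower Bound

A *plan* $\sigma$ assigns to each nonterminal state either an action or the instruction to stop. Its optimistic value is $J(\sigma)=\mathbb E_\sigma[U(s_\tau)]$, where $\tau$ is the time at which it stops or reaches depth $H$. An *exit* of $\sigma$ is a nonterminal state at which $\sigma$ stops and whose history follows $\sigma$.

**Definition 1 (Packing number).** For $v\ge V^*$, let $N(v)$ be the supremum of all $n$ for which some random plan $\sigma$ satisfies

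$$J(\sigma)>v\ \text{ almost surely},\qquad \mathbb P(s\text{ is an exit of }\sigma)\le 1/n\ \text{ for every fixed state } s .$$

Set $N(v)=0$ if no plan has $J(\sigma)>v$.

Each such plan would beat $v$ if its unexplored continuations were as good as $U$ allows. A correct algorithm has to rule them all out (proofs in Appendix A).

**Theorem 1.** *Let $v\ge V^*$. Suppose an algorithm has an outcome whose probability is at least $1-\delta$ on $\mathcal I$, and at most $\delta$ on every instance of value greater than $v$. Then its expected cost on $\mathcal I$ is at least $(1-2\delta)N(v)$. In particular,*

$$\mathrm{OPT}(\mathcal I,\epsilon)\ge \tfrac12\,N(V^*+2\epsilon).$$

**Remark 1.** With deterministic transitions, $N(v)$ is exactly the number of nonterminal states with $U(s)>v$. Theorem 1 then reduces to the classical lower bound for A\* [4].

The packing number can also be bounded by comparing gaps with biases, as in [1]. Let $\Delta(s)$ be the sum of the action gaps $V-Q$ along the history of $s$. Let

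$$n_d=\sum_{a_1,\dots,a_d}\mathbb P\big(\Delta(s_d)<\xi_d\big),$$

where $s_d$ is generated by the fixed action sequence $a_1,\dots,a_d$.

**Proposition 1.** $N(V^*+\epsilon)\le \epsilon^{-1}\sum_{d<H}n_d$.

Thus a path stops contributing once its accumulated gap reaches the bias at its depth.

## 4 Iterative Closed-Loop Deepening

Like IISE, our algorithm works in rounds and moves selected candidates to a higher fidelity. Its candidates are the leaves of a pruned tree.

> **Algorithm 1 (ICLD).** Input: a width $S\ge1$, an accuracy $\alpha\in(0,1/2]$, a number of fidelities $M$.
>
> Set $B=\lceil H/M\rceil$, $R=\lceil M/\alpha\rceil$ and $\mathcal T_0=\{s_0\}$. For $k=1,\dots,R$:
>
> 1. Define an allocation $\rho_k$ by the rule of Section 4.1 at the inner states of $\mathcal T_{k-1}$, and uniformly elsewhere.
> 2. *Promote* each nonterminal leaf $s$ of $\mathcal T_{k-1}$ with $\rho_k(s)\ge 1/S$.
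> 3. Obtain $\mathcal T_k$ by adding the next $B$ levels below each promoted leaf, stopping at depth $H$.

These trees may be infinite and are never built. The allocations are labels, computed when a state is created, and they determine whether that state is a leaf.

Let $\overline V$ be the optimal value in $\mathcal T_R$ when a leaf pays $U$. Let $\underline Q(a)$ be the optimal value of first action $a$ when a leaf $s$ pays $\max\{0,U(s)-\xi_{d(s)}\}$. Then $\overline V\ge V^*$ and $\underline Q(a)\le Q(s_0,a)$.

### 4.1 On the Choice of the Allocations

The allocation must cover all promising policies at once, which is a minimax problem. We turn it into an ordinary planning problem.

Let $G,G_1,\dots,G_K$ be independent Gumbel variables of unit scale and mean zero. For a state $s$ of $\mathcal T_{k-1}$, with its labels from earlier rounds, and a *budget* $y\in\mathbb R$, define $W(s,y)$ as follows. At a leaf, $W(s,y)=U(s)$ if $s$ is terminal or $y<0$, and $W(s,y)=0$ otherwise. At an inner state,

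$$W_a(s,y)=\mathbb E[W(s',y)\mid s,a],\qquad W(s,y)=\mathbb E\max_a W_a(s,y-G_a). \tag{1}$$

This is the value of a problem in which each inner state reveals a fresh vector $(G_a)$, and the chosen entry is subtracted from the budget. All these functions are nonincreasing in $y$. The next lemma links (1) to allocations (proofs for this section are in Appendix B).

**Lemma 1.** *For nonincreasing $f_1,\dots,f_K:\mathbb R\to[0,1]$,*

$$\mathbb E\inf_{\rho}\max_a f_a(y-G+\log\rho_a)\le \mathbb E\max_a f_a(y-G_a),$$

*where the infimum is over positive probability vectors.*

Put $g=\sqrt{2H/\alpha}$. In each round the root receives the budget $x=\log S-g-1$. At an inner state $s$ with budget $y$, draw a fresh $G$ and set

$$y_a(\rho)=y-G+\log\rho_a+1/H .$$

Restrict $\rho$ to probability vectors whose entries are positive multiples of $1/(2KH)$. There are at most $2K^2H$ resulting numbers $W_a(s,y_a(\rho))$. Estimate them using Theorem 4 below, with expected maximum error at most $\alpha/(2H)$.

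Let $\rho_k(\cdot\mid s)$ be the vector that minimizes the largest of its $K$ estimates. A successor under action $a$ receives the corresponding budget $y_a$.

### 4.2 Certifying Upper Bounds

**Theorem 2.** *For every $K$ and $\theta>0$ there are $M$ and $C$ such that the following hold on every instance, for all $S\ge1$ and $\alpha\in(0,1/2]$.*

1. *Each of $\overline V$ and $\underline Q(a)$ has a $[0,1]$-valued estimator with bias at most $\alpha$ that makes at most $S(1+\theta)^H(H/\alpha)^{C/\alpha}$ calls.*
2. *If $v\ge V^*$ and $S>e^{2g+1}N(v)/\alpha$, then $\overline V\le v+5\alpha$.*

Theorems 1 and 2 match in the following sense. Take any algorithm whose output is at least $V^*$ with probability at least $3/4$ on every instance. Suppose that on $\mathcal I$ it makes $n$ calls on average and outputs at most $v$ with probability at least $3/4$. Theorem 1 gives $N(v)\le2n$.

For fixed $K$ and $\alpha$ we have $e^{2g}=e^{o(H)}$, and $\theta$ is arbitrary. So with a budget of $(1+n)e^{o(H)}\log(2/\delta)$ calls, we can choose $S$ as in part 2 and estimate $\overline V$ within $2\alpha$. Adding $2\alpha$ gives a number in $[V^*,v+9\alpha]$ with probability at least $1-\delta$.

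### 4.3 Nearly-Optimal Identification

To certify a lower bound as well, we use the following condition.

**Assumption 1 (Interior instance).** For a given $\kappa\in(0,1]$, every state satisfies $U(s)-V(s)\ge\kappa\,\xi_{d(s)}$.

Under depth truncation, this holds whenever every mean reward at step $d$ is at most $(1-\kappa)b_d$.

**Theorem 3.** *For every $K$ and $\theta>0$ there is $C$ with the following property. Let $\epsilon,\delta\in(0,1/2)$ and $\kappa\in(0,1]$, and put $\alpha=\kappa\epsilon/12$. There is an algorithm that, on every instance and with probability at least $1-\delta$, estimates $V^*$ within $\epsilon$ and returns an action $a$ with $Q(s_0,a)\ge V^*-\epsilon$. Under Assumption 1, its expected cost is at most*

$$\big(1+N(V^*+\alpha)\big)\,(1+\theta)^H\,(H/\alpha)^{C/\alpha}\log(1/\delta).$$

*Consequently, for fixed $K,\epsilon,\kappa$, one algorithm has expected cost at most*

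$$\big(1+\mathrm{OPT}(\mathcal I,\kappa\epsilon/24)\big)\,e^{o(H)}\log(1/\delta)$$

*on all instances satisfying Assumption 1, with $o(H)$ uniform in the instance.*

**Remark 2.** Assumption 1 cannot be dropped. Take a deterministic tree with $U=1$ at nonterminal states, one leaf paying $1$, and all other leaves paying $0$. A correct algorithm that happens to try the right path first can stop after $H$ calls, so $\mathrm{OPT}\le H$. But any single correct algorithm must distinguish this tree from the one with all payoffs zero. It therefore makes $\Omega(K^H)$ calls on average over the position of the good leaf.

## 5 Breaking the Sampling Barrier

ICLD solves planning problems on irregular trees, in which labelling one state is itself a planning problem. Losing a fixed factor per level would destroy Theorem 2. We need an estimator that avoids this loss and also respects unequal prices.

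A *payoff problem* is a tree as in Section 2, with a displayed allocation $\rho$ and terminal payoffs in $[0,1]$, but no upper bounds at inner states. For $\Gamma>1$, the *$\Gamma$-cost* of a run from $s$ is

$$\sum_{s'\text{ created by the run}}\rho(s\to s')\,\Gamma^{h(s')} .$$

**Definition 2.** A number $\Gamma>1$ is *admissible* if there is $p$ such that the following holds for all $h$ and $\epsilon\in(0,1/2]$. Some $[0,1]$-valued estimator of $V$ has, on every payoff problem of height $h$, bias at most $\epsilon$ and $\Gamma$-cost surely at most $\Gamma^h((h+1)/\epsilon)^p$.

**Theorem 4.** *For every $K$, every $\Gamma>1$ is admissible.*

The proof is in Appendix C. A multilevel construction shows that some $\Gamma$ is admissible. From an admissible $\Gamma$, we then build hierarchies of low-fidelity estimators and pass them upward through blocks of levels. Every two blocks, the bias shrinks by a fixed factor at negligible extra cost. This yields a smaller admissible number, and forces the infimum to be one.

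## 6 Related Works

**Multiple fidelity.** The use of depth as a fidelity, and the scheme of promoting candidates in rounds, come from [1]. Later work refined the bandit bounds [2] and reached asymptotic optimality as $\delta\to0$ [3], again with the simulators given. Chen and Chen [16] study two-fidelity minimax trees and compare their cost with a reference complexity defined within their certification model. Theorem 1 applies to all algorithms.

**Planning.** Theorem 1 extends the argument of Dechter and Pearl [4]. Optimistic planning covers deterministic and open-loop problems [6, 7]. Sparse sampling [5] allows any number of successors, at a cost of $(K\,\mathrm{poly}(H/\epsilon))^H$.

The closest instance-dependent results are [8–10]. With discount $\gamma$, $n$ successors and near-optimal branching factor $b$, TrailBlazer [9] has accuracy exponent $\max\{2,\log(nb)/\log(1/\gamma)\}+o(1)$. For $n=\infty$, its exponent involves a difficulty measure that can be infinite.

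Multilevel methods give polynomial dependence on $1/\epsilon$ for general state spaces [11–13], and [14, 15] study the cost of evaluating a single state. To our knowledge, these works do not give guarantees relative to the best algorithm for each instance. The dependence on $\epsilon$ in [11–13] is much better than that of Theorem 3.

**Techniques.** We borrow multilevel Monte Carlo [17], reward shaping [18], and the use of a coarse value function for variance reduction [19]. The exponential-weights update in Appendix C.2 is the recursion of dilated-entropy mirror descent, as in [20]. Zhang and Jaillet [21] also evaluate mirror-descent iterates recursively at sampled nodes. The link between Gumbel perturbations and soft Bellman equations is classical [22].

## 7 Conclusions and Discussion

For fixed $K$ and up to the stated changes of accuracy, the packing number determines how fast the cost of certifying an upper bound grows with the horizon. On interior instances it does the same for estimating the value. The number of successors plays no role.

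The constants are very large, and we make no claim of practical efficiency. The factor $(H/\alpha)^{C/\alpha}$ makes the result informative for long horizons, but not as $\epsilon\to0$ at a fixed horizon. Our lower bound concerns the value; identifying only the best first action can be easier. It also does not apply to algorithms that may assume different histories share a state.

## A Proofs for Section 3

**Proof of Theorem 1.** Fix a plan $\sigma$ with $J(\sigma)>v$. Form $\mathcal I_\sigma$ by replacing the subtree below each exit $s$ with one on which $U$ is constantly $U(s)$. Under depth truncation, this means paying the maximal reward at every remaining step.

Consistency is preserved. The values of retained states can only increase, so the bias bounds are preserved too. The value of $\mathcal I_\sigma$ is at least $J(\sigma)>v$.

Couple the runs on $\mathcal I$ and $\mathcal I_\sigma$ until the first call at an exit of $\sigma$. The probabilities of the given outcome differ by at least $1-2\delta$. So, on $\mathcal I$, such a call occurs with at least that probability.

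Now draw $\sigma$ as in Definition 1, independently of the run on $\mathcal I$. Each call is at an exit with probability at most $1/n$. Hence $1-2\delta\le\mathbb E[\text{cost}]/n$.

For the last claim, take $v=V^*+2\epsilon$ and the outcome that the estimate is at most $V^*+\epsilon$. ∎

**Proof of Proposition 1.** The process $V(s_d)+\Delta(s_d)$ is a martingale under every policy. Therefore

$$J(\sigma)-V^*=\mathbb E_\sigma[U(s_\tau)-V(s_\tau)-\Delta(s_\tau)]\le \mathbb P_\sigma\big(\tau<H,\ \Delta(s_\tau)<\xi_\tau\big).$$

Split the last probability by depth and action sequence, and average over a random plan as in Definition 1. This gives $\epsilon\le\sum_{d<H}n_d/n$. ∎

## B Proofs for Section 4

We use two facts. First, $\max_a(z_a+G_a)$ has the law of $\log\sum_ae^{z_a}+G$. Second, $\mathrm{Var}(G)<2$. By Kolmogorov's inequality, all partial sums of $H$ independent copies of $G$ therefore lie in $[-g,g]$ with probability at least $1-\alpha$.

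**Proof of Lemma 1.** Fix $c$. Let $z_a=\inf\{z:f_a(z)\le c\}\in[-\infty,\infty]$ and $Z=\log\sum_ae^{z_a}$.

If the variable on the right is at most $c$, then $y\ge\max_a(z_a+G_a)$. This event has probability $\mathbb P(y>Z+G)$.

If $y>Z+G$, some positive $\rho$ has $y-G+\log\rho_a>z_a$ for all $a$, so the variable on the left is at most $c$. The left variable is thus stochastically smaller than the right one. ∎

### B.1 Proof of Theorem 2, part 2

Fix a round $k$, and let $\tau$ be the time at which a trajectory reaches a leaf of $\mathcal T_{k-1}$.

**Lemma 2.** *If $S>e^{2g+1}N(v)/\alpha$, then $W(s_0,x)\le v+2\alpha$.*

*Proof.* Take an optimal policy for problem (1), and continue it with $\pi^*$ after time $\tau$. Generate its labels and Gumbel vectors from a list $\omega$ of independent seeds, one per depth, independent of the transitions. For fixed $\omega$, this is a deterministic policy $\pi_\omega$ on the original tree.

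For a fixed history $s$, let $m(s)$ be the probability over $\omega$ that $\pi_\omega$ takes the actions in $s$. It factors along $s$ into conditional action probabilities $m(a\mid\cdot)$.

Along a trajectory, put $Z_d=\max_a\{G_a+\log m(a\mid s_d)\}$, using the vector revealed at $s_d$. That vector is fresh, so the $Z_d$ are independent copies of $G$. The chosen entry is at most $Z_d-\log m(a_d\mid s_d)$. With probability at least $1-\alpha$, the budget at time $\tau$ is therefore at least $x-g+\log m(s_\tau)$. On this event, a negative budget implies $m(s_\tau)<e^{g-x}$.

Let $\sigma_\omega$ follow $\pi_\omega$, except that it stops at $s_\tau$ if this state is nonterminal and $m(s_\tau)<e^{g-x}$. Then

$$\mathbb E_\omega J(\sigma_\omega)\ge W(s_0,x)-\alpha ,$$

and each state is an exit with probability at most $e^{g-x}$.

Suppose $W(s_0,x)>v+2\alpha$. Since $J\le1$, the event $J(\sigma_\omega)>v$ has probability at least $\alpha$. Conditioning on it gives $N(v)\ge\alpha e^{x-g}=\alpha Se^{-2g-1}$, a contradiction. ∎

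**Lemma 3.** *Every policy, even one that sees the labels of all rounds, satisfies*

$$\mathbb E\big[U(s_\tau)\mathbf 1\{s_\tau\text{ is not promoted in round }k\}\big]\le W(s_0,x)+2\alpha .$$

*Proof.* Every probability vector $\rho^*$ admits a grid vector $\rho\ge(1-\frac1{2H})\rho^*\ge e^{-1/H}\rho^*$. To find it, take the entries $(\lfloor(2KH-K)\rho^*_a\rfloor+1)/(2KH)$ and distribute the remaining mass.

Condition on the trajectory up to an inner state $s$, on its labels from earlier rounds, and on its budget $y$. By monotonicity, Lemma 1 and the accuracy of the estimates, the chosen budgets satisfy

$$\mathbb E\max_aW_a(s,y_a)\le W(s,y)+\alpha/H .$$

The maximum bounds the expected next value of $W$, whichever action is taken. Summing over the steps gives $\mathbb E\,W(s_\tau,y_\tau)\le W(s_0,x)+\alpha$.

With probability at least $1-\alpha$,

$$y_\tau\le x+g+1+\log\rho_k(s_\tau)=\log(S\rho_k(s_\tau)).$$

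On this event, a leaf that is not promoted is terminal or has $y_\tau<0$. In both cases $W(s_\tau,y_\tau)=U(s_\tau)$. ∎

Now fix a policy, and let $J_k$ be its expected value of $U$ at the leaf of $\mathcal T_k$. The trees are nested and $U$ is a supermartingale. So Lemmas 2 and 3 give

$$J_R\le J_{k-1}\le v+4\alpha+\mathbb P(\text{promotion in round }k).$$

A trajectory is promoted in at most $M$ rounds. Averaging over $k$ yields $J_R\le v+4\alpha+M/R\le v+5\alpha$. ∎

### B.2 Proof of Theorem 2, part 1

Take $\Gamma=\sqrt{1+\theta}$, and $M$ with $K^{1/M}\le\Gamma$. Let $\rho_0$ be uniform, and set

$$w_k(s)=SK^B\sum_{j=0}^k\rho_j(s).$$

Every non-root state of $\mathcal T_k$ lies at most $B$ levels below a leaf promoted in some round $j\le k$. Below that leaf, $\rho_j$ is uniform. Hence $w_k\ge1$ on $\mathcal T_k$. Moreover, the ratios $w_k(s')/w_k(s)$ define an allocation.

We claim that creating $s\in\mathcal T_k$ with its first $k$ labels takes at most $D^kw_k(s)\Gamma^{h(s)}$ calls. Here $D=(H/\alpha)^{C_1}$, with $C_1$ depending only on $K$ and $\theta$. The case $k=0$ is trivial.

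Assume the claim for $k$. Apply Theorem 4 to any payoff problem on $\mathcal T_k$, with the allocation given by $w_k$. Pad the leaves to depth $H$ with dummy states that need no calls. A run from $s$ with bias $\epsilon'$ makes at most

$$\sum_{s'}D^kw_k(s')\Gamma^{h(s')}\le D^kw_k(s)\Gamma^{h(s)}\big((H+1)/\epsilon'\big)^p \tag{2}$$

calls.

To estimate $W_a(s,y)$, create a successor, draw its Gumbel vector, make such a run, and average over repetitions. The next label at an inner state needs polynomially many runs in $H/\alpha$, at inverse-polynomial bias. Leaves of $\mathcal T_k$ need no new work, and each state of $\mathcal T_{k+1}\setminus\mathcal T_k$ needs one call. This proves the claim for $k+1$ when $C_1$ is large.

Finally, use (2) with $k=R$. Since $w_R(s_0)=(R+1)SK^B$ and $K^B\le K\Gamma^H$, the stated bound follows. ∎

### B.3 Proof of Theorem 3

Try $S=1,2,4,\dots$. In each phase, estimate $\overline V$ and all $\underline Q(a)$ within $\epsilon/8$ by averaging. Stop when the estimates of $\overline V$ and $\max_a\underline Q(a)$ differ by at most $3\epsilon/4$. Return their midpoint and the maximizing action.

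If $S$ reaches $K^H$, instead estimate every $Q(s_0,a)$ within $\epsilon/8$, return the largest estimate and its action, and stop. For this, use Theorem 4 on the full tree with the uniform allocation. Each run makes at most $(K\Gamma)^H\mathrm{poly}(H/\epsilon)$ calls.

By Hoeffding's inequality, $O(\epsilon^{-2}(H\log K+\log(1/\delta)))$ repetitions make all estimates accurate with probability at least $1-\delta K^{-H}$. On that event, both outputs are correct.

Suppose Assumption 1 holds and $S>e^{2g+1}N(V^*+\alpha)/\alpha$. Theorem 2 gives $\overline V\le V^*+6\alpha$. Let $s_\tau$ be the leaf of $\mathcal T_R$ reached by $\pi^*$. Since $\mathbb E V(s_\tau)=V^*$, we have $\mathbb E(U-V)(s_\tau)\le6\alpha$. Therefore

$$\max_a\underline Q(a)\ge\mathbb E[U(s_\tau)-\xi_\tau]\ge V^*-6\alpha(1/\kappa-1).$$

The two bounds differ by at most $6\alpha/\kappa=\epsilon/2$, so the algorithm stops if its estimates are accurate.

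The cost bounds of the phases grow geometrically. On the failure event, $S$ is still at most $2K^H$, so that event adds only a constant to the expected final width. Finally, with $c=\log(1+\theta)$ we have $2g\le cH+2/(c\alpha)$. Decreasing $\theta$ gives the first bound.

The second bound follows from Theorem 1 by letting $\theta$ tend to zero slowly with $H$. ∎

## C Proof of Theorem 4

Call $\rho(s\to s')$ the *weight* of $s'$ in a run from $s$. Weights multiply, so a subroutine started at $s'$ contributes its own cost times this weight.

Three facts follow directly from Definition 2.

- Numbers larger than an admissible one are admissible.
- Averaging turns bias $\epsilon$ into mean absolute error $2\epsilon$ at polynomial cost.
- An admissible estimator creates, $i$ levels below its start, states of total weight at most $\Gamma^i((h+1)/\epsilon)^p$.

### C.1 From one block to all heights

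**Lemma 4.** *Let $\Gamma>1$ and $B,D\ge1$. Suppose that for each $h\le B$ there is a $[0,1]$-valued estimator with bias at most $1/(48B)$ and $\Gamma$-cost at most $D\Gamma^h$. Then $\Gamma_1=\Gamma\Lambda^{2/B}$ is admissible, where $\Lambda=C_0KB^4D$ and $C_0$ is absolute.*

*Proof.* A state of height $h$ belongs to layer $j=\lceil h/B\rceil$. For $\ell\ge1$ we construct random variables $Y_\ell(s)$ such that:

- $|Y_\ell|\le6B2^{-\ell}$;
- $V_\ell=\sum_{i\le\ell}\mathbb EY_i$ is within $2^{-\ell}$ of $V$;
- drawing $Y_\ell(s)$ has $\Gamma_1$-cost at most $\Gamma^h\Lambda^{\ell+2j}$.

Put $V_0=0$. In layer $0$, let $Y_1$ be the payoff and let the other $Y_\ell$ vanish. We proceed by induction on $\ell+2j$.

*Construction.* To define $Y_{\ell+1}$ in layer $j$, let $\Phi=V_\ell$ in that layer and $\Phi=V_{\ell+2}$ at height $(j-1)B$. Consider the rewards

$$r(s,a)=2^\ell\big(\mathbb E[\Phi(s')\mid s,a]-\Phi(s)\big)\le2 .$$

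By telescoping, their optimal sum $u(s)$ down to height $(j-1)B$ is within $1/4$ of $2^\ell(V-\Phi)(s)$. In particular $|u|\le5/4$. Raising the rewards below $-3$ to $-3$ therefore leaves $u$ a solution of the Bellman equation.

Label each state with estimates $\hat r\in[-3,2]$ of these clipped rewards. Estimate each term $\mathbb EY_i(s)$ or $\mathbb E[Y_i(s')\mid s,a]$ from $576KB^48^{\ell+2-i}$ independent samples. Before clipping, each reward estimate has variance at most $1/(64KB^2)$. So the expected maximum error over actions is at most $1/(8B)$.

Run the assumed estimator on this layer with payoff $\frac12+\sum\hat r/(6B)$. If it returns $Z$, set $Y_{\ell+1}=6B2^{-\ell}(Z-\frac12)$. Then

$$|V_{\ell+1}-V|\le2^{-\ell}\left(\tfrac14+\tfrac18+\tfrac18\right)=2^{-\ell-1}.$$

*Cost.* Creating a state of height $h$ in layer $j$ costs $\Gamma_1^h\le\Gamma^h\Lambda^{2j}$. A label uses $Y_i$ with $i\le\ell$ in layer $j$, and with $i\le\ell+2$ in layer $j-1$. For $\Lambda\ge16$, summing a geometric series bounds its cost by $O(KB^4)\Gamma^h\Lambda^{\ell+2j}$. The outer estimator multiplies this by at most $D+1$. The induction closes when $C_0$ is large.

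Finally, take $\ell=\lceil\log_2(2/\epsilon)\rceil$, estimate $V_\ell$ by the same averaging, and clip to $[0,1]$. The bias is at most $\epsilon$ and the cost is at most $\Gamma_1^h\Lambda^{\ell+3}$. ∎

For $B=1$, the hypothesis holds with $\Gamma=2$ by averaging each action and taking the maximum. Hence some number is admissible.

### C.2 Exponential weights on fresh successors

Consider a problem of height at most $B$ with an allocation $\bar\rho$. Its nonterminal states display rewards $r(s,a)\in[-1,0]$ with $\max_ar(s,a)=0$. Its terminal states display $y\in[0,1]$. Let $u^\pi$ be the expected total of rewards and payoff under $\pi$, and let $u\in[0,1]$ be the optimal value.

Fix $\eta>0$. The procedure $\mathrm{Hedge}(s,T)$ returns $X_1,\dots,X_T$. At a terminal state, $X_t=\eta y$. Otherwise it starts from $\pi_1=\bar\rho(\cdot\mid s)$. In round $t$, for each action $a$, it creates a fresh successor $s'$ and takes the last output $X'$ of an independent run of $\mathrm{Hedge}(s',t)$. It then sets

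$$Z_t(a)=\eta r(s,a)+X',\qquad X_t=\log\sum_a\pi_t(a)e^{Z_t(a)},\qquad \pi_{t+1}(a)=\pi_t(a)e^{Z_t(a)-X_t}.$$

Write $\hat\pi(\cdot\mid s)=\pi_{T+1}$ and $m(s)=T^{-1}\sum_t\mathbb EX_t$. Note that $X_t\in[-\eta B,\eta]$.

**Lemma 5.**

(a) $m(s)\le\eta+\log\frac{1+\eta u(s)}{1+\eta}$.

(b) *Follow a fixed deterministic policy $\pi$ from $s$ to a terminal state $s'$, computing $\hat\pi$ by an independent run at each visited state. Then*

$$\mathbb E\log\frac{\hat\pi(s\to s')}{\bar\rho(s\to s')}=T\big(\eta u^\pi(s)-m(s)\big).$$

(c) *Under any allocation, the states of a run have total weight at most $\binom{T+B}{B}$.*

*Proof.* (a) Put $c=e^\eta/(1+\eta)$. We show $\mathbb Ee^{X_t}\le c(1+\eta u(s))$ by induction on the height. At terminal states this holds because $e^x/(1+x)$ increases for $x\ge0$.

Otherwise, write $r=r(s,a)\le0$. Since $\mathbb E[u(s')\mid s,a]\le u(s)-r$,

$$\mathbb Ee^{Z_t(a)}\le ce^{\eta r}(1-\eta r+\eta u(s))\le c(1+\eta u(s)).$$

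The vector $\pi_t$ is independent of $Z_t$, so the same bound holds for $\mathbb Ee^{X_t}$. Jensen's inequality gives (a).

(b) We have $\log(\hat\pi(a\mid s)/\bar\rho(a\mid s))=\sum_t(Z_t(a)-X_t)$. Its mean is $T(\eta r(s,a)+\mathbb E[m(s')\mid s,a]-m(s))$. These terms telescope.

(c) The weight $n_i(T)$ at distance $i$ satisfies $n_0=1$ and $n_i(T)=\sum_{t\le T}n_{i-1}(t)$. So $n_i(T)=\binom{T+i-1}{i}$. Sum over $i\le B$. ∎

By concavity and linearity, (a) and (b) remain true after averaging over the root's labels.

### C.3 Two blocks reduce the bias

A *lower estimator with error $e$* takes values in $[-1,1]$ and has a mean $L$ with $0\le V-L\le e$.

**Lemma 6.** *For every $z\in(0,1]$ there is $\delta_0\in(0,1/2]$, depending only on $K$ and $z$, with the following property. Let $\Gamma\ge e^{2z}$ be admissible, and measure all costs as $\Gamma'$-costs for some $\Gamma'>1$. Let $A\in(0,2]$, and let $B$ be large in terms of $K,z,\Gamma$. Suppose that:*

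- *for each real $i\in[-2,1]$, there is a lower estimator at height $h$ with mean $L_i$, error $2^{-i}A$ and cost at most $ce^{izB}$;*
- $(\Gamma')^{h+2B}\le ce^{-2zB}$.

*Then there is a lower estimator at height $h+2B$ with error $(1-\delta_0)A$ and cost at most $(2B/A)^C\Gamma^{2B}c$, where $C$ depends only on $K,z,\Gamma$.*

*Proof.* Write $f\lesssim f'$ for $f\le f'+O(A/B)$. Throughout, we omit cost factors polynomial in $2B/A$. By the second hypothesis, creating a state inside the two blocks is covered by the smallest of the estimators' cost bounds.

Suppose a function $f\lesssim V$ can be estimated with mean absolute error $A/B$. Clipping the estimate to $[0,1]$ and subtracting $O(A/B)$ gives a lower estimator with mean $\gtrsim f$. We do this without further comment, also for maxima of such functions.

**Constants.** For $\zeta>0$, choose $\beta(\zeta)>0$ such that $T=\lceil\beta(\zeta)B\rceil$ satisfies $\binom{T+B}B\le e^{\zeta zB}$ for large $B$. Define, in order,

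$$\eta_2=2e^{1+\log(2K)/\beta(1)},\qquad \delta_1=\frac1{8\eta_2},\qquad \zeta=\frac{\delta_1}2,\qquad\eta_1=\frac{\delta_1}8,$$

$$\nu=\min\Big\{z,\frac{\beta(\zeta)\eta_1^2}{4}\Big\},\qquad\delta_2=\frac{\nu(1-2^{-\nu/z})}{\log(2K)},\qquad\delta_0=\frac{\delta_1\delta_2}2 .$$

**Operations on a block of $B$ levels.** Let $L\le V$ be the mean of an estimator at the bottom of the block, with cost bound $c_L$. Let $F[L]$ be the optimal value in the block when the bottom pays $L$. Label each bottom state with one draw of the estimator, and rescale the payoffs to $[0,1]$. By admissibility, we can then estimate $F[L]$ and its action values, $b$ levels above the bottom, at cost $\Gamma^bc_L$.

Let $\bar\rho$ be the allocation whose path probabilities from the top of the block are the average of those of $\rho$ and of the uniform allocation. Every path satisfies

$$\bar\rho\ge\rho/2,\qquad \log(1/\bar\rho)\le B\log(2K). \tag{3}$$

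Take a second mean $L'\le V$, with cost bound $c_{L'}$, and a scale $q\in[A/2,4A]$. Writing $F=F[L]$, define the *shaped problem* $(L,L',q)$ by

$$r(s,a)=\max\Big\{-1,\frac{\mathbb E[F(s')\mid s,a]-F(s)}q\Big\},\qquad y=\min\Big\{1,\frac{(L'-L)_+}q\Big\}.$$

Without the clipping at $-1$, the rewards telescope, and the optimal value is $(F[L+qy]-F)/q\in[0,1]$. The clipping therefore does not change the optimal value. It can only raise the value of a fixed policy.

Label states with estimates of $r$ and $y$ whose expected maximum error is at most $B^{-2}$. Form the reward estimates from the estimated action values minus their maximum, so that the constraints of Appendix C.2 hold exactly. These labels change the value of any policy by $O(1/B)$.

Since $\min\{L',L+q\}\le L+qy\le V$, at the top of the block we obtain

$$F+qu\lesssim V,\qquad F+qu^{\pi^*}\gtrsim\mathbb E_{\pi^*}\min\{L',L+q\}. \tag{4}$$

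By Lemma 5(c), a run of Hedge started $b$ levels above the bottom costs

$$\binom{T+B}B\big(\Gamma^bc_L+c_{L'}\big). \tag{5}$$

Averaging such runs estimates $m$.

**Step 1: the lower block.** We build three lower estimators at height $h+B$:

| Mean | Error, up to $O(A/B)$ | Cost |
|---|---|---|
| $L^-$ | $2A$ | $\Gamma^Bce^{-zB}$ |
| $L^0$ | $A$ | $\Gamma^Bc$ |
| $L^+$ | $A/2$ | $\Gamma^Bce^{zB}$ |

In addition, every state at this height will satisfy at least one of

$$\text{(i)}\ \ V-L^-\lesssim(1+\delta_1)A,\qquad\text{(ii)}\ \ V-L^0\lesssim(1-\delta_2)A .$$

For $L^+$, use $F[L_1]$.

For $L^-$, run Hedge on the shaped problem $(L_{-2},L_{-\zeta},4A)$, with $\eta=\eta_1$ and $T=\lceil\beta(\zeta)B\rceil$. By (5), a run costs

$$\Gamma^bce^{-zB}+c. \tag{6}$$

Lemma 5(a) gives $m\le\eta_1u+\eta_1^2/2$. So, by (4),

$$f=F[L_{-2}]+4A\,(m/\eta_1-\eta_1/2)\lesssim V .$$

Use $\max\{f,F[L_{-1}]\}$ for $L^-$. Since $\Gamma\ge e^z$, it has the stated cost.

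For $L^0$, label each nonterminal state of the block with $\hat\pi$ from an independent run of the same Hedge procedure. *Flag* a bottom state if its path satisfies $\hat\pi\ge e^{\nu B}\bar\rho$. Let flagged states pay a draw with mean $L_{\nu/z}$, and the others a draw with mean $L_0$. Use the optimal value of this problem for $L^0$. It is at most $V$, and following $\pi^*$ shows

$$V-L^0\lesssim A\big(1-(1-2^{-\nu/z})\,\mathbb P_{\pi^*}(\text{flag})\big). \tag{7}$$

Estimate this value with the admissible estimator, giving it the allocation $\rho'$ with path probabilities $(\rho+\hat\pi)/2$. The states created $i$ levels below the top have $\rho'$-weight at most $\Gamma^i$, and $\rho\le2\rho'$. By (6), the labels and the unflagged payoffs therefore cost $\Gamma^Bc$ in total.

A flagged payoff costs $ce^{\nu B}$, but its path has $\rho\le2\bar\rho\le4e^{-\nu B}\rho'$. So the flagged payoffs also cost $\Gamma^Bc$ in total.

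It remains to prove the alternative. Since $L_{-2}+4A\ge V\ge L_{-\zeta}$, inequality (4) gives

$$F[L_{-2}]+4Au^{\pi^*}\gtrsim V-2^\zeta A .$$

If $u^{\pi^*}-m/\eta_1\le\eta_1/2$, then $V-f\lesssim(2^\zeta+4\eta_1)A\le(1+\delta_1)A$. This gives (i).

Otherwise, Lemma 5(b) shows that $\log(\hat\pi/\bar\rho)$ has mean at least $T\eta_1^2/2\ge2\nu B$ along $\pi^*$. By (3), it never exceeds $B\log(2K)$. So $\mathbb P_{\pi^*}(\text{flag})\ge\nu/\log(2K)$, and (7) gives (ii).

**Step 2: the upper block.** Run Hedge on the shaped problem $(L^-,L^+,A/2)$, with $\eta=\eta_2$ and $T=\lceil\beta(1)B\rceil$. Write $F=F[L^-]$. Lemma 5(a) gives $e^{m-\eta_2}\le u+1/\eta_2$. So, by (4),

$$f'=F+\tfrac A2\big(e^{m-\eta_2}-1/\eta_2\big)\lesssim V .$$

Our final estimator uses $\max\{F[L^0],F,f'\}$. The first two terms cost $\Gamma^{2B}c$. By (5) and $\Gamma\ge e^{2z}$, the third costs

$$e^{zB}\big(\Gamma^{2B}ce^{-zB}+\Gamma^Bce^{zB}\big)\le2\Gamma^{2B}c .$$

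If $\pi^*$ reaches a state satisfying (ii) with probability at least $\delta_1$, then $V-F[L^0]\lesssim(1-\delta_1\delta_2)A$. If $V-F\le(1-\delta_1)A$, the second term suffices. Suppose neither holds.

Let $e^-=V-L^-$ at height $h+B$. We have $e^-\lesssim2A$ always, and (i) holds with probability at least $1-\delta_1$ under $\pi^*$. Hence

$$\mathbb E_{\pi^*}(e^--A)_+\lesssim2\delta_1A,\qquad V-F\lesssim(1+2\delta_1)A .$$

Also $\min\{L^+,L^-+A/2\}\gtrsim V-A/2-(e^--A)_+$. So (4) yields

$$\tfrac A2u^{\pi^*}\gtrsim(V-F)-\tfrac A2-2\delta_1A\ge\tfrac A2(1-6\delta_1).$$

For large $B$, this implies $u^{\pi^*}\ge1-8\delta_1=1-1/\eta_2$. Lemma 5(b) and (3) then give $m\ge\eta_2-1-\log(2K)/\beta(1)$, that is, $e^{m-\eta_2}\ge2/\eta_2$. Thus $f'\ge F+4\delta_1A$, and $V-f'\lesssim(1-2\delta_1)A$.

In every case the error is $\lesssim(1-2\delta_0)A$. For large $B$ it is at most $(1-\delta_0)A$. ∎

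### C.4 Iteration

Let $\Gamma_*$ be the infimum of the admissible numbers, which is finite by Lemma 4. Suppose $\Gamma_*>1$. Put $z=\min\{1,\frac12\log\Gamma_*\}$ and $\chi=-\log_2(1-\delta_0)\in(0,1]$. Choose an admissible $\Gamma<\Gamma_*e^{z\chi/2}$, and set

$$\Gamma'=\Gamma e^{-z\chi/2}\in(1,\Gamma_*),\qquad b_0=3+2(\log\Gamma)/z .$$

We claim that, for large $B$, every $j\ge0$ and every $t>0$, there is a lower estimator at height $2jB$ with error $2^{-t}$ and $\Gamma'$-cost at most

$$(\Gamma')^{2jB}\,e^{(t+b_0)zB}\,\big(B2^{t+2j}\big)^{Cj}. \tag{8}$$

For $t\le0$ we use the zero estimator, which is free. For $j=0$ we read the payoff.

For the inductive step, apply Lemma 6 with $A=2^{\chi-t}$ and

$$c=(\Gamma')^{2jB}e^{(t-\chi+b_0)zB}\big(B2^{t+1+2j}\big)^{Cj}.$$

The first hypothesis follows from (8), and the second from the choice of $b_0$. The new error is $(1-\delta_0)A=2^{-t}$. Since $\Gamma^{2B}=(\Gamma')^{2B}e^{z\chi B}$, the new cost satisfies (8) with $j+1$.

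Now take $j=n$, $B=n^2$, $H_0=2n^3$ and $t=\log_2(96H_0)$. Averaging $O(H_0^2)$ runs and clipping to $[0,1]$ gives an estimator at height $H_0$ with bias at most $1/(48H_0)$. Its cost is at most $D(\Gamma')^{H_0}$, where $\log D=O(n^2\log n)=o(H_0)$.

A problem of height $h<H_0$ can be padded at the bottom with dummy states. The same estimator then has real cost at most $D(\Gamma')^h$.

By Lemma 4, $\Gamma'(C_0KH_0^4D)^{2/H_0}$ is admissible. As $n\to\infty$, this number tends to $\Gamma'<\Gamma_*$, a contradiction. Hence $\Gamma_*=1$. ∎
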